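# The error exponent of covariate-assisted spectral clustering

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Networks are often recorded together with measurements on their nodes, and both can carry information about latent communities. Covariate-assisted spectral clustering pools the two by adding a multiple of the covariate Gram matrix to the square of a regularized graph Laplacian. Its known error bound is polynomial in the signal strength, and needs both the degrees and the number of covariates to grow at least logarithmically in the number of nodes $N$. We show that the mis-clustering rate of the unmodified method is exponentially small, with neither growth condition. For Gaussian covariates we find the exact exponent, allowing general block sizes, edge probabilities and means. In the symmetric model with any fixed number of blocks, and with Bernoulli covariates or Gaussian covariates of any dimension, we give an explicit tuning parameter at which the exponent matches a lower bound for all estimators. This parameter can be estimated from the data. The method therefore clusters perfectly down to the information-theoretic threshold. In particular, order $\log N$ Bernoulli covariates suffice, where the earlier analysis required order $N\log N$.

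*Some key words:* Exact recovery; Laplacian; Minimax rate; Node attribute; Stochastic blockmodel.

## 1. INTRODUCTION

Many networks are observed along with measurements on their nodes. A connectome comes with the positions of its voxels, and a citation network with the words in each article. When the aim is to divide the nodes into communities, either source may be too noisy by itself. One then wants to know how much accuracy is gained by using both, and how they should be weighted.

Binkiewicz et al. (2017) proposed clustering the leading eigenvectors of $L^2+\alpha XX^T$. Here $L$ is the regularized Laplacian (Chaudhuri et al., 2012; Qin & Rohe, 2013), $X$ holds $R$ covariates for each of $N$ nodes, and $\alpha$ is a tuning parameter. Their main result, Theorem 3, bounds the mis-clustering rate under a stochastic blockmodel with covariates. In their symmetric example with degrees of order $d$, the bound is of order $\log N/\max(d,R)$. It requires $d$ and $R$ to be at least of order $\log N$, and it gives perfect clustering when $R$ is of order $N\log N$. A recent extension to multi-modal networks still needs a growing number of covariates (Kusari et al., 2026).

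Sharper results have since been obtained, but for other procedures. Deshpande et al. (2018) and Lu & Sen (2023) located the threshold for beating a random guess with two blocks. Yan & Sarkar (2021) studied a semidefinite program for sparse graphs, and Hu & Wang (2024) proved strong consistency for network-adjusted covariates. Thresholds for perfect clustering with known distributions were found by Saad & Nosratinia (2018), Dreveton et al. (2023) and Asadi et al. (2026). For two blocks they are attained by a spectral method that uses the likelihood of the covariates (Gaudio & Joshi, 2024). Jin et al. (2025) gave an exponential lower bound and a spectral method with polynomial error.

Two papers are closest to ours. Abbe et al. (2022) obtained the optimal error exponent in every dimension by combining an eigenvector of the graph with one of the covariates. They assume two blocks, Gaussian covariates with opposite means, a fixed ratio of edge probabilities, and sources of comparable strength. Braun et al. (2022) obtained the optimal exponent for several symmetric blocks by iterative refinement, in a regime where estimating the Gaussian means does not affect the exponent.

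This paper gives a sharp analysis of covariate-assisted spectral clustering itself. In §3.2 the polynomial bound is replaced by an exponential one. It holds for sub-Gaussian covariates of any dimension and for bounded expected degrees, and neither source needs to separate all the blocks. For Gaussian covariates the exponent is then determined exactly.

In §3.3 and §3.4 we show that, in the symmetric model, one explicit value of $\alpha$ makes the method optimal among all estimators, with no refinement step. The graph may be assortative or not, its edge probabilities may be nearly equal, and either source may dominate. To our knowledge, the optimal exponent for three or more blocks with high-dimensional covariates was not previously known for any method. It is the sum of the exponent for the graph alone (Zhang & Zhou, 2016) and that for the covariates alone (Ndaoud, 2022; Chen & Yang, 2026).

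The proofs use leave-one-out eigenvectors (Abbe et al., 2020, 2022) and the eigenvector truncation of Zhang (2024), who found the exact exponent of spectral clustering with a trimmed adjacency matrix and no covariates. Two further difficulties arise here. First, the matrix is quadratic in both sources of noise and can be badly conditioned. Second, the Laplacian rescales each node by its own degree, so the weight given to the graph is random and the decision boundary is curved. We show that regularization at the average degree is enough to prevent this curvature from lowering the exponent.

## 2. METHODOLOGY

### 2.1. Notation

Let $A\in\{0,1\}^{N\times N}$ be a symmetric adjacency matrix with degrees $d_i=\sum_jA_{ij}$. For $\tau>0$ put $s_i=(d_i+\tau)^{-1/2}$. The regularized Laplacian $L$ has entries $L_{ij}=s_iA_{ij}s_j\ge0$ and satisfies $\|L\|\le1$. The covariate matrix is $X\in\mathbb R^{N\times R}$.

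A node or block subscript on a matrix denotes a row. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the maximum norm $\|\cdot\|_\infty$. The coordinate vectors are $e_k$ and the vector of ones is $\mathbf 1$. We write $x_+=\max(x,0)$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity. For an event $\mathcal E$, $E(Y;\mathcal E)$ is the expectation of $Y$ times the indicator of $\mathcal E$.

### 2.2. The clustering procedure

The procedure is that of Binkiewicz et al. (2017). Their theory leaves out Step 2; ours covers both versions unless stated otherwise.

**Algorithm 1.** Covariate-assisted spectral clustering, given $K$, $\tau$ and $\alpha\ge0$.

*Step* 1. Let the columns of $U\in\mathbb R^{N\times K}$ be orthonormal eigenvectors for the $K$ largest eigenvalues of $\tilde L=L^2+\alpha XX^T$.

*Step* 2. Optionally, rescale the nonzero rows of $U$ to unit length.

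*Step* 3. Compute $K$ centres for the rows by $k$-means, and assign each node to its nearest centre.

### 2.3. Choosing the tuning parameter

Our choice of $\alpha$ is derived for $K$ blocks of size $n=N/K$, with edge probability $p$ within blocks and $q$ between blocks. Put
$$
\bar d=n\{p+(K-1)q\},\qquad d_*=n\{2(pq)^{1/2}+(K-2)q\}.
$$
The recommended value is
$$
\alpha_*=\kappa\vartheta,\qquad \kappa=\frac{p-q}{\log(p/q)}\,(d_*+\tau)^{-1/2}(\bar d+\tau)^{-3/2},\tag{1}
$$
where the first factor of $\kappa$ is read as $p$ if $p=q$.

The factor $\vartheta$ depends on the covariates. For Bernoulli covariates with success probabilities $m_1$ and $m_2$, and for unit-variance Gaussian covariates whose block means are a distance $\Delta$ apart, it is respectively
$$
\vartheta=\frac1{m_1-m_2}\log\frac{m_1(1-m_2)}{m_2(1-m_1)},\qquad \vartheta=\frac{\Delta^2}{\Delta^2+2R/n}.\tag{2}
$$
In the Bernoulli case with $p\asymp q$ and $\tau\asymp\bar d$, the value $\alpha_*$ is of order $(N\bar d)^{-1}$ whatever the number of covariates. By contrast, the search interval of Binkiewicz et al. (2017, Remark 1) is of order $(NR)^{-1}$.

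The next procedure estimates $\alpha_*$. Its rounding steps keep the set of possible tuning values small, which justifies using the same data for tuning and clustering.

**Algorithm 2.** Data-driven tuning.

*Step* 1. Let $\tau$ be the smallest integer power of two that is at least the average degree.

*Step* 2. For Bernoulli covariates put $\hat\vartheta=1$. For Gaussian covariates, let $X_c$ be $X$ with centred columns, and let $\hat\Delta^2$ be the smallest positive multiple of $1+(R/N)^{1/2}$ that is at least $2(\|X_c\|^2-R)/n$. Obtain $\hat\vartheta$ by substituting $\hat\Delta^2$ in (2).

*Step* 3. Run Algorithm 1 with $\alpha_0=\hat\vartheta/(N\tau)$. Let $k_0$ be $\tau$ times the gap between the $K$th and $(K+1)$th eigenvalues of $\tilde L$, rounded up to an integer.

*Step* 4. Estimate $p$ and $q$ by the edge densities within and between these clusters. For Bernoulli covariates, recompute $\hat\vartheta$ from (2), replacing $m_1$ and $m_2$ by the averages over covariates of the largest and the smallest cluster mean.

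*Step* 5. Substitute the estimates in (1), round to the nearest multiple of $\alpha_0/k_0$, and run Algorithm 1 with the result.

## 3. THEORY

### 3.1. The model

We use the model of Binkiewicz et al. (2017) with two relaxations: $B$ may be singular, and the covariates may be unbounded.

**Definition 1.** (Node-contextualized stochastic blockmodel) Node $i$ lies in block $z_i\in\{1,\dots,K\}$, where $K\ge2$, and $Z\in\{0,1\}^{N\times K}$ is the membership matrix. The $A_{ij}$ with $i\le j$ are independent Bernoulli variables, and $E(A)=\mathcal A=ZBZ^T$. The covariates are $X=\mathcal X+\Xi$ with $\mathcal X=ZM$. The entries of $\Xi$ are independent of each other and of $A$, and $E\exp(u\Xi_{ir})\le\exp(\sigma^2u^2/2)$ for all real $u$.

Covariates in $[-J,J]$ satisfy the last condition with $\sigma=J$. Let $n_k$ be the block sizes, $P=Z^TZ$ and $d=N\max_{k,l}B_{kl}$. Let $\xi_i$ be the rows of $\Xi$, let $\bar c$ be the average of the $E\|\xi_i\|^2$, and put $\varkappa=\max_i|E\|\xi_i\|^2-\bar c|$.

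Write $\bar d_i=E(d_i)$ and $\bar s_i=(\bar d_i+\tau)^{-1/2}$. The population Laplacian has entries $\bar s_i\mathcal A_{ij}\bar s_j$, so it has the form $\mathcal L=ZB_\tau Z^T$ for a $K\times K$ matrix $B_\tau$. Then
$$
\mathcal L^2+\alpha\mathcal X\mathcal X^T=Z\Gamma Z^T,\qquad \Gamma=B_\tau PB_\tau+\alpha MM^T .
$$
The population eigengap $\lambda$ is the $K$th largest eigenvalue of $Z\Gamma Z^T$. Noise is measured by
$$
\eta^2=\frac1{d\lambda}+\frac{\alpha\sigma^2N}{\lambda}+\frac{\alpha^2\sigma^4NR}{\lambda^2},\qquad \nu=\eta+\frac{\alpha\varkappa}{\lambda}.
$$

Except in Corollaries 1 and 2, $\alpha$ and $\tau$ are not random. Throughout, we assume the following for a fixed $\beta\ge2$.

(i) We have $\min_kn_k\ge N/\beta$, $d\ge1$, $d/\beta\le\tau\le\beta d$ and $\lambda>0$. The $k$-means cost of the centres in Algorithm 1 is at most $\beta$ times the minimum.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\beta$ and, in asymptotic statements, on the constants implicit in the assumptions. Subscripts show any further dependence.

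### 3.2. The mis-clustering rate is exponentially small

The argument has three stages. Lemma 1 gives concentration bounds free of logarithmic factors. Theorem 1 uses them to approximate almost every row of $U$ by an explicit score. Theorems 2 and 3 then obtain the mis-clustering rate from that score. All proofs are given in the Supplementary Material.

**Lemma 1.** (Concentration) *Assume (i), and let $Q$ be the projection onto the row space of $M$. There is an event $\mathcal E$, not depending on $\alpha$, with probability at least $1-CN^{-\beta}$, on which*
$$
\|L-\mathcal L\|\le Cd^{-1/2},\qquad \|s-\bar s\|\le CN^{1/2}/d,
$$
$$
\|\Xi Q\|\le C\sigma N^{1/2},\qquad \|\Xi\Xi^T-E(\Xi\Xi^T)\|\le C\sigma^2\{N+(NR)^{1/2}\}.
$$

Define the score of node $i$ to be the row vector
$$
\hat Z_i=\Big\{s_i\sum_jA_{ij}\bar s_jZ_jB_\tau+\alpha X_iM^T+\alpha\sum_{j\ne i}\langle\xi_i,\xi_j\rangle Z_jP^{-1}\Big\}\Gamma^{-1}.\tag{3}
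$$
The first term depends only on the numbers of edges from $i$ to each block. The second compares the covariates of $i$ with the block means. The third reflects the error in estimating those means, and matters only in high dimensions.

**Theorem 1.** (Row-wise eigenvector expansion) *Assume (i). For every $\epsilon,\omega>0$ there is $\nu_0>0$, depending only on $\beta$, $\epsilon$ and $\omega$, such that the following holds when $\nu\le\nu_0$. On $\mathcal E$ there is an orthogonal matrix $\mathcal O$ for which $\hat F=U\mathcal OP^{1/2}$ satisfies $\|\hat F-Z\|_F\le C\nu N^{1/2}$, and*
$$
E\big[\,\#\{i:\|\hat F_i-\hat Z_i\|>\epsilon\};\,\mathcal E\big]\le N\exp(-\omega/\eta^2).
$$

Since $\omega$ is arbitrary, the exceptional rows are too few to affect an error exponent of order $\eta^{-2}$.

**Definition 2.** (Mis-clustered nodes) Permute the estimated labels so that they agree with $z$ on as many nodes as possible. The set of remaining nodes is $\mathcal M$.

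**Theorem 2.** (Exponential mis-clustering bound) *Assume (i). There is $c>0$ such that, if $\nu\le c$, then Algorithm 1 satisfies $E(|\mathcal M|;\mathcal E)\le N\exp(-c/\eta^2)$. Hence*
$$
\frac{E|\mathcal M|}N\le\exp(-c/\eta^2)+CN^{-\beta},\qquad \mathrm{pr}(\mathcal M\neq\emptyset)\le N\exp(-c/\eta^2)+CN^{-\beta}.
$$

*Remark* 1. (Comparison with the earlier bound) Suppose that the covariate variances are of order $\sigma^2$. With its $\lambda_K$ read as the eigengap, Theorem 3 of Binkiewicz et al. (2017) gives a rate of order $(\delta/\lambda)^2\log N$, where $\delta\ge c(d^{-1/2}+\alpha\sigma^2NR^{1/2})$. It assumes that this quantity is bounded. In that case $\eta^2\le C\delta/\lambda$, term by term, so the exponential in Theorem 2 is at most $\exp(-c\lambda/\delta)$. Their conditions (ii) and (iii), which force $d$ and $R$ to grow, are not needed. On the other hand, we require $\alpha\varkappa/\lambda$ to be below a small constant where they require $1/2$, and we do not track the dependence on $K$.

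For Gaussian covariates the constant in the exponent can be identified. For blocks $a\ne b$ and a row vector $x$, put
$$
u_{ab}=N(e_a/n_a-e_b/n_b),\qquad \mathrm{mar}_{ab}(x)=\{x-(e_a+e_b)^T/2\}u_{ab}.
$$
Let $\bar s_{(k)}$ be the value of $\bar s_j$ on block $k$. A node of block $a$ that has $y_k$ edges to block $k$, for each $k$, has conditional mean score
$$
\bar Z^a(y)=\Big\{\Big(\tau+\sum_ky_k\Big)^{-1/2}\sum_ky_k\bar s_{(k)}e_k^TB_\tau+\alpha M_aM^T\Big\}\Gamma^{-1}.
$$
Let $\psi(y,\mu)=y\log(y/\mu)-y+\mu$ and $v_{ab}=\alpha^2u_{ab}^T\Gamma^{-1}(MM^T+RP^{-1})\Gamma^{-1}u_{ab}$, and define
$$
\mathcal J_{ab}=\min_{y\in[0,\infty)^K}\Big[\sum_k\psi(y_k,n_kB_{ak})+\frac{[\mathrm{mar}_{ab}\{\bar Z^a(y)\}]_+^2}{2v_{ab}}\Big],\qquad \mathcal J=\min_{a\ne b}\mathcal J_{ab}.
$$

**Theorem 3.** (Exact exponent) *Assume (i), let $\Xi$ have standard normal entries, and omit Step 2 of Algorithm 1. Suppose that $d\to\infty$, $d=O(\log N)$, $\min_{k,l}B_{kl}\asymp d/N$, $\eta^2=O(1/d)$ and $\min_{a\ne b}v_{ab}\ge c/d$. Then*
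$$
E|\mathcal M|/N=\exp\{-\mathcal J+o(d)\}.
$$

The last two conditions say that both sources act on the same scale. They hold, for example, if all eigenvalues of $MM^T$ are of order $d$, $R=O(Nd)$ and $\alpha\asymp(Nd)^{-1}$.

### 3.3. With the right tuning, the exponents of the graph and the covariates add

We now let $N\to\infty$ in a symmetric model. Its Bernoulli version has the structure used in the corollaries and simulations of Binkiewicz et al. (2017).

**Definition 3.** (Symmetric model) The number of blocks $K$ is fixed, and each has size $n=N/K$. The matrix $B$ has $p$ on the diagonal and $q$ elsewhere, with $p\asymp q$, $p\to0$ and $N\max(p,q)\ge1$. The covariates are of one of two types.

(a) *Bernoulli.* Each block has $R/K$ covariates of its own, with success probability $m_1$ in that block and $m_2$ elsewhere. The values $m_1\ne m_2$ are fixed in $(0,1)$.

(b) *Gaussian.* The entries of $\Xi$ are standard normal, and $\|MM^T-\Delta^2I/2-m_0\mathbf 1\mathbf 1^T\|\le\Delta^2/\log N$ for some $m_0\ge0$. Both $R$ and $\Delta>0$ may depend on $N$ in any way.

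Define $\mathcal I=\mathcal I_G+\mathcal I_X$, where $\mathcal I_G=n(p^{1/2}-q^{1/2})^2$ and, in cases (a) and (b) respectively,
$$
\mathcal I_X=-\frac{2R}K\log\big[(m_1m_2)^{1/2}+\{(1-m_1)(1-m_2)\}^{1/2}\big],\qquad \mathcal I_X=\frac{\Delta^4}{8(\Delta^2+2R/n)}.
$$
When $\mathcal I=O(\bar d)$ we also allow $m_0<0$ in case (b). This includes two blocks with opposite means.

**Theorem 4.** (Rate under optimal tuning) *In the symmetric model, suppose that $\mathcal I\to\infty$, $3\bar d/4\le\tau=O(\bar d)$ and $\alpha=\{1+o(1)\}\alpha_*$. Then Algorithm 1 satisfies*
$$
E(|\mathcal M|;\mathcal E)\le N\exp[-\{1-o(1)\}\mathcal I].
$$

The same exponent is reached without knowledge of $p$, $q$ or $M$.

**Corollary 1.** (Rate under data-driven tuning) *In the symmetric model, suppose that $\mathcal I\to\infty$. For every $\epsilon>0$, Algorithm 2 satisfies $|\mathcal M|/N\le\exp\{-(1-\epsilon)\mathcal I\}$ with probability tending to one.*

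### 3.4. A matching lower bound

Let $z$ be uniform over the assignments with equal block sizes. In case (a), and in case (b) with $R\le N$, let $M$ be any fixed matrix allowed by Definition 3. In case (b) with $R>N$, let $M$ have independent normal entries with mean zero and variance $\Delta^2/(2R)$. Then $\|MM^T-\Delta^2I/2\|=O_p(\Delta^2R^{-1/2})$, so Definition 3 holds with probability tending to one. An estimator may use all nonrandom parameters.

**Theorem 5.** (Lower bound for all estimators) *In this setting, suppose that $\mathcal I\to\infty$ and $\limsup\mathcal I/\log N<1$. For every estimator and every $\epsilon>0$,*
$$
\mathrm{pr}\big[\,|\mathcal M|/N\ge\exp\{-(1+\epsilon)\mathcal I\}\big]\to1 .
$$

Since $|\mathcal M|$ is an integer, Corollary 1 and Theorem 5 immediately give the following.

**Corollary 2.** (Optimal exponent and perfect clustering) *In the symmetric model, suppose that $\mathcal I\to\infty$. If $\liminf\mathcal I/\log N>1$, then Algorithm 2 clusters perfectly with probability tending to one. If $\limsup\mathcal I/\log N<1$, then in the setting of Theorem 5 every estimator fails to cluster perfectly with probability tending to one, and Algorithm 2 has the optimal rate $|\mathcal M|/N=\exp[-\{1+o_p(1)\}\mathcal I]$.*

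*Remark* 2. (Number of covariates) Take $K=3$, $m_1=0.8$ and $m_2=0.2$, as in the simulations of Binkiewicz et al. (2017). Then $\mathcal I_X\approx0.149R$, so $R\ge7\log N$ gives perfect clustering even with bounded degrees. Their Corollary 2 asks for order $N\log N$ covariates.

## 4. DISCUSSION

Covariate-assisted spectral clustering was introduced as a scalable method with a polynomial error bound. Its error is in fact exponentially small. In the symmetric model, no later refinement can improve the exponent once $\alpha$ is chosen by (1).

The results have several limits. Optimality is proved only for the symmetric model, and for Gaussian covariates with $R>N$ it is a minimax statement, so structured means may permit faster rates. For general blockmodels, Theorem 3 gives the exponent of this method, which we do not claim to be the best possible. The bounds use the sub-Gaussian parameter and may be loose for rare binary covariates. Growing numbers of blocks, degree correction and the finite-sample behaviour of Algorithm 2 remain to be studied.

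## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemma 1

We may assume that $N$ is large. We use Theorem 2.6 of Le et al. (2017), which states the following. Let $A^+$ be an $N\times N$ matrix of independent Bernoulli variables with largest mean $d/N$. With probability at least $1-3N^{-\beta}$, the index pairs can be split into classes $\mathcal N$, $\mathcal R$ and $\mathcal C$ such that:

- the restriction of $A^+-E(A^+)$ to $\mathcal N$ has norm at most $Cd^{1/2}$;
- each row of $A^+_{\mathcal R}$ and each column of $A^+_{\mathcal C}$ has at most $32\beta$ ones;
- $\mathcal R$ meets at most $N/d$ columns, and $\mathcal C$ meets at most $N/d$ rows.

Apply this to the strict upper triangle of $A$, and let $S=\mathrm{diag}(s_j)$, so that $\|S\|^2\le1/\tau$. The restrictions of $E(A^+)$ to $\mathcal R$ and $\mathcal C$ have Frobenius norm at most $d^{1/2}$. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality and $d_ls_l^2\le1$ give
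$$
|x^TSA^+_{\mathcal R}Sy|^2\le\sum_{(j,l)\in\mathcal R}A^+_{jl}s_j^2x_j^2\ \sum_{j,l}A_{jl}s_l^2y_l^2\le32\beta/\tau .
$$
The class $\mathcal C$ is handled in the same way, and the diagonal contributes at most $1/\tau$. Hence $\|S(A-\mathcal A)S\|\le Cd^{-1/2}$.

By Chernoff's inequality, $\sum_jd_j\le CNd$ except with probability $e^{-N}$. Then $\|S(A-\mathcal A)\mathbf 1\|\le Cd^{-1/2}\|S^{-1}\mathbf 1\|\le CN^{1/2}$. Since
$$
|s_j-\bar s_j|\le s_j\bar s_j^2|d_j-\bar d_j|\le Cs_j|d_j-\bar d_j|/d,\tag{4}
$$
it follows that $\|s-\bar s\|\le CN^{1/2}/d$. Therefore $\|S\mathcal AS-\mathcal L\|_F\le C(d/N)(N/d)^{1/2}\|s-\bar s\|\le Cd^{-1/2}$, which proves the first two bounds.

For unit vectors $x\in\mathbb R^N$ and $y$ in the range of $Q$, the variable $x^T\Xi y$ is sub-Gaussian with parameter $\sigma$. Also, $\|\Xi^Tx\|^2$ is a sum of $R$ independent squares of such variables. By Bernstein's inequality, it is within $C\sigma^2\{N+(NR)^{1/2}\}$ of its mean except with probability $2e^{-4N}$. Union bounds over $1/4$-nets of sizes at most $9^N$ and $9^K$ give the last two bounds (Vershynin, 2018, §4.4). ∎

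### S2. Auxiliary lemmas

#### S2.1. Perturbation of the leading eigenspace

From now on $\nu$ is sufficiently small. Put $\Gamma_0=\Gamma/\lambda$. The smallest singular value of $Z\Gamma_0^{1/2}$ is one, so $\|\Gamma_0^{-1}\|\le N$. Define
$$
\Theta=\lambda^{-1/2}(L-\mathcal L),\qquad \Omega=(\alpha/\lambda)(\Xi\Xi^T-\bar cI),
$$
and let $\Omega^\circ$ be $\Omega$ with its diagonal set to zero. The matrices $V_G=ZB_\tau\Gamma^{-1/2}$ and $V_X=\alpha^{1/2}M^T\Gamma^{-1/2}$ satisfy $V_G^TV_G+V_X^TV_X=I$. Put
$$
H=\Theta V_G+(\alpha/\lambda)^{1/2}\Xi V_X,\qquad \Psi=\Theta^2+\Omega-HH^T .
$$
On $\mathcal E$ we have $\|\Theta\|\le C\eta$ and $\|\Omega\|\le C\nu$. The matrix $W=(\tilde L-\alpha\bar cI)/\lambda$ has the same leading eigenvectors as $\tilde L$. Expanding the products shows that, on $\mathcal E$,
$$
W=G\Gamma_0G^T+\Psi,\qquad G=Z+H\Gamma_0^{-1/2},\qquad \|H\|+\|\Psi\|\le C\nu.\tag{5}
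$$

**Lemma 2.** (Deterministic perturbation) *Let $W$ be any symmetric matrix of the form (5), with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and leading eigenvectors $U=(u_1,\dots,u_K)$. Put $\Pi=UU^T$ and $F=\Pi Z$.*

*(a) We have $3/4\le\mu_K\le2$, and $|\mu_k|\le1/4$ for $k>K$.*

*(b) For $Y=\lambda^{-1/2}\mathcal L$ and for $Y=(\alpha/\lambda)^{1/2}\mathcal X$, we have $\|Y^Tu_k\|\le2\mu_k$ for $k\le K$, and $\|(I-\Pi)Y\|\le1$.*

*(c) We have $\|F-Z\|\le C\nu N^{1/2}$, and $N^{1/2}u_k=Fa_k$ with $\|a_k\|\le C$. For some orthogonal $\mathcal O$, the matrix $\hat F=U\mathcal OP^{1/2}$ satisfies $\|\hat F_i-F_i\|\le C\nu\|F_i\|$ for all $i$.*

*(d) We have $F=GS^{(1)}+\Psi FS^{(2)}$, where $\|S^{(2)}\|\le C$ and $\|S^{(1)}-I\|+\|S^{(2)}-(\Gamma_0P)^{-1}\|\le C\nu$.*

*(e) If $W'$ is another such matrix, with corresponding $\Pi'$ and $F'$, then*
$$
\|F-F'\|_F\le CN^{1/2}\max_{k\le K}\|(I-\Pi')(W-W')u_k\|/\mu_k .
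$$

*Proof.* The $K$th singular value of $G\Gamma_0^{1/2}=Z\Gamma_0^{1/2}+H$ is $1+O(\nu)$, so (a) follows from Weyl's inequality. For a unit vector $u$,
$$
\|Y^Tu\|\le\|\Gamma_0^{1/2}Z^Tu\|\le\|\Gamma_0^{1/2}G^Tu\|+C\nu\le(u^TWu+C\nu)^{1/2}+C\nu,
$$
which gives (b).

The singular values of $Z$ are of order $N^{1/2}$, and $\|G-Z\|\le C\nu N^{1/2}$. Let $\Pi_G$ be the projection onto the range of $G$. Then $(I-\Pi_G)u_k=(I-\Pi_G)\Psi u_k/\mu_k$. The two projections have equal rank, so $\|\Pi-\Pi_G\|\le C\nu$. The identity $Z-F=(I-\Pi)(Z-G)+(\Pi_G-\Pi)G$ now bounds $\|F-Z\|$. It follows that $U^TZP^{-1/2}$ is within $C\nu$ of its orthogonal polar factor $\mathcal O$. Since $U=F(U^TZ)^{-1}$, this proves (c).

Put $S^{(2)}=(U^TZ)^{-1}\mathrm{diag}(\mu_1^{-1},\dots,\mu_K^{-1})U^TZ$ and $S^{(1)}=\Gamma_0G^TFS^{(2)}$. Then $\|S^{(2)}\|\le C$ and $F=WFS^{(2)}=GS^{(1)}+\Psi FS^{(2)}$. Thus $G(S^{(1)}-I)=F-G-\Psi FS^{(2)}$ has norm at most $C\nu N^{1/2}$, so $\|S^{(1)}-I\|\le C\nu$. Moreover, $S^{(2)}=(G^TF)^{-1}\Gamma_0^{-1}S^{(1)}$, where $\|G^TF-P\|\le C\nu N$ and $\|\Gamma_0^{-1}\|\le N$. This proves (d).

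Finally, $(\mu_kI-W')(I-\Pi')u_k=(I-\Pi')(W-W')u_k$. On the range of $I-\Pi'$, the eigenvalues of $\mu_kI-W'$ are at least $\mu_k/2$. Part (e) follows from $\|\Pi-\Pi'\|_F^2=2\|(I-\Pi')U\|_F^2$. ∎

#### S2.2. Moments for a single node

For a random scalar or vector $Y$, write $|Y|_\rho=\{E(\|Y\|^\rho;\mathcal E)\}^{1/\rho}$.

**Lemma 3.** (Moment bounds) *Let $2\le\rho\le\eta^{-2}$ and $\chi=(\rho\eta^2)^{1/4}$. Fix a node $i$, constants $t,h>0$, and any $\gamma\in(0,1]$.*

*(a) Let $x$ be a function of $X$ and of the edges not incident to $i$. If $\|x\|_\infty\le t$ and $\|x\|\le hN^{1/2}$ on $\mathcal E$, then $|(\Theta x)_i|_\rho\le\chi(\gamma t+C_\gamma h)+C\eta t$.*

*(b) Let $x$ be a function of $A$ and $(\xi_j)_{j\ne i}$. If $\|x\|\le hN^{1/2}$ on $\mathcal E$, then $|(\Omega^\circ x)_i|_\rho\le C\chi h$. Also, $(\alpha N/\lambda)^{1/2}|\xi_iQ|_\rho\le C\chi$.*

*(c) We have $|\hat Z_i-G_i-(\Omega^\circ Z)_i(\Gamma_0P)^{-1}|_\rho\le\chi(\gamma+C_\gamma\eta)+C\eta$.*

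*(d) We have $N^{1/2}|H_i|_\rho+|\hat Z_i-Z_i|_\rho\le C\chi$.*

*Proof.* Let $w$ satisfy the hypotheses of (a), and put
$$
Y=\sum_j(A_{ij}-\mathcal A_{ij})w_j,\qquad \zeta(w)=s_i(d\lambda)^{-1/2}|Y| .
$$
We first show that
$$
|\zeta(w)|_\rho\le\chi(\gamma t+C_\gamma h).\tag{6}
$$
Replace $w$ by zero when it violates either norm bound. This changes nothing on $\mathcal E$ and keeps $w$ independent of the edges at $i$. Conditionally on $w$, for $0<u\le1/(\gamma t)$,
$$
\log Ee^{\pm uY}\le\sum_j\mathcal A_{ij}(e^{\pm uw_j}-1\mp uw_j)\le u^2dh^2e^{1/\gamma}/2 .
$$
Use $|Y|^\rho\le\{\rho/(eu)\}^\rho(e^{uY}+e^{-uY})$ with $1/u=\gamma t+h(de^{1/\gamma}/\rho)^{1/2}$. Since $\rho\le\chi^4d\lambda$, this gives
$$
|Y|_\rho\le\gamma t\rho+e^{1/(2\gamma)}h(\rho d)^{1/2}\le\chi^2d\max(\lambda,\lambda^{1/2})\{\gamma t+e^{1/(2\gamma)}h\}.\tag{7}
$$
If $\lambda\le1$, use $\zeta(w)\le C|Y|/(d\lambda^{1/2})$. If $\lambda>1$, note that $|Y|\le t(d_i+d)\le Cts_i^{-2}$. Then $\zeta(w)^2\le Ct|Y|/(d\lambda)$, and $e^{1/(2\gamma)}th\le\gamma t^2+C_\gamma h^2$. In both cases (6) follows from (7) after $\gamma$ is replaced by a smaller value.

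(a) Put $\tilde s_j=(d_j-A_{ij}+1+\tau)^{-1/2}$ for $j\ne i$, and $\tilde s_i=\bar s_i$. This vector does not involve the edges at $i$, and $A_{ij}s_j=A_{ij}\tilde s_j$ for $j\ne i$. Since $|\tilde s_j-s_j|\le Cd^{-3/2}$ for $j\ne i$, we have $\|\tilde s-\bar s\|\le CN^{1/2}/d$ on $\mathcal E$. Now
$$
\begin{aligned}
\lambda^{1/2}(\Theta x)_i={}&s_i\sum_j(A_{ij}-\mathcal A_{ij})\tilde s_jx_j+(s_i-\bar s_i)\sum_j\mathcal A_{ij}\bar s_jx_j\\
&+s_i\sum_j\mathcal A_{ij}(\tilde s_j-\bar s_j)x_j+s_iA_{ii}(s_i-\bar s_i)x_i .
\end{aligned}
$$
Divide by $\lambda^{1/2}$. In absolute value, the first term is $\zeta(w)$ with $w_j=d^{1/2}\tilde s_jx_j$. The second is at most $Ch\zeta(\mathbf 1)$ by (4). The last two are at most $Ct(d\lambda)^{-1/2}\le C\eta t$. Apply (6).

(b) We have $(\Omega^\circ x)_i=(\alpha/\lambda)\langle\xi_i,y\rangle$, where $y=\sum_{j\ne i}x_j\xi_j$ is independent of $\xi_i$. On $\mathcal E$, $\|y\|\le C\sigma(N+R)^{1/2}hN^{1/2}$. The sub-Gaussian moment bound gives $|(\Omega^\circ x)_i|_\rho\le C\rho^{1/2}\eta h\le C\chi h$. Since $Q$ has rank at most $K$, it also gives $|\xi_iQ|_\rho\le C\sigma\rho^{1/2}$.

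(c) We have $G=(LZB_\tau+\alpha XM^T)\Gamma^{-1}$. By (3), each coordinate of the vector in (c) is therefore $-\lambda^{-1/2}s_i\sum_jA_{ij}(s_j-\bar s_j)x_j$, where $x$ is a column of $V_G\Gamma_0^{-1/2}$. The entries of $B_\tau$ are at most $C/N$, so $\|V_G\|\le\min(1,C\lambda^{-1/2})$. As $x$ is constant on blocks, $\|x\|_\infty\le C\min(1,\lambda^{-1/2})$.

As in (a), the coordinate is bounded by $\zeta(w)+C\eta$, where $w_j=d^{1/2}(\tilde s_j-\bar s_j)x_j$. On $\mathcal E$, $\|w\|_\infty\le C$ and $\|w\|\le C\eta N^{1/2}$. Apply (6).

(d) The entries of $N^{1/2}V_G$ are bounded, $V_X=QV_X$ and $\eta\le\chi$. Hence (a) and (b) bound $N^{1/2}H_i$. Since $\|G_i-Z_i\|\le N^{1/2}\|H_i\|$, the bound on $\hat Z_i-Z_i$ follows from (b) and (c). ∎

### S3. Proof of Theorem 1

#### S3.1. Truncation

Work on $\mathcal E$ and take $\rho=\eta^{-2}$. The Frobenius bound follows from Lemma 2(c). For a level $t\ge1$ to be chosen later, define
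$$
f_i=\|F_i\|+\|(\Theta F)_i\|+\|(\Theta^2F)_i\|+\|(\Omega F)_i\|,\qquad r_i=(f_i-t)_+ .
$$
Following the idea of Zhang (2024), we bound the excess $r$ in terms of itself.

The symbol $\Lambda_i$ stands for any quantity of the form $tg_i+\tilde r_i$ with nonnegative terms, where $|g_i|_\rho\le C$ for every $i$ and $\|\tilde r\|\le C\|r\|$ on $\mathcal E$. No constant $C$ depends on $t$. A sum of boundedly many such quantities, with bounded coefficients, has the same form. In particular, $f_i\le t+r_i\le\Lambda_i$. Fix $i$ and put $J=I-e_ie_i^T$.

#### S3.2. Leaving out the edges of a node

For $j\ne i$ put $s_j'=(d_j-A_{ij}+\tau)^{-1/2}$. Let $L'_{jl}=s_j'A_{jl}s_l'$ for $j,l\ne i$, and let row and column $i$ of $L'$ be those of $\mathcal L$. Define $\Theta'$, $W'$, $\Pi'$ and $F'$ with $L'$ in place of $L$. None of them involves the edges at $i$.

Let $D$ be diagonal with entries $D_{jj}=A_{ij}s_j^2\le A_{ij}/\tau$. Since $1\le s_j'/s_j\le1+CD_{jj}$, we have, entrywise,
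$$
0\le J(L'-L)J\le C(DL+LD).\tag{8}
$$
Thus $\|J(L'-L)J\|\le C/d$ and $\|\Theta'\|\le C\eta$, so $W'$ has the form (5).

We claim that every column $x$ of $Z$, $F$ or $\Theta F$ satisfies
$$
\|(\Theta-\Theta')x\|\le\Lambda_i.\tag{9}
$$
Write
$$
\Theta-\Theta'=e_ie_i^T\Theta+J\Theta e_ie_i^T+\lambda^{-1/2}J(L-L')J .
$$
The first two terms contribute at most $\|(\Theta Z)_i\|+C(1+f_i)\le\Lambda_i$, by Lemma 3(a). Since $|x_j|\le t+r_j$, inequality (8) bounds the contribution of the third by
$$
C\lambda^{-1/2}\big\{t(\|DL\mathbf 1\|+\|D\mathbf 1\|)+\|DLr\|+\|Dr\|\big\}.
$$

We have $(L\mathbf 1)_j\le s_jd_j\tau^{-1/2}$, so $(DL\mathbf 1)_j\le A_{ij}/\tau$. The part containing $t$ is therefore at most $Ctg_i$, where $g_i^2=d_i/(d^2\lambda)$. By (7), $|d_i|_\rho\le C(d+\rho)$, and hence $|g_i|_\rho^2\le C\{1/(d\lambda)+1/d\}\le C$.

For the part containing $r$, recall that $D$ depends on $i$. For any vector $y$,
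$$
\sum_i\|Dy\|^2=\sum_jd_js_j^4y_j^2\le\|y\|^2/\tau .
$$
Taking $y=Lr$ and $y=r$ shows that this part, as a vector indexed by $i$, has norm at most $C\eta\|r\|$. This proves (9).

Next, $W-W'=\lambda^{-1/2}\{(\Theta-\Theta')L+L'(\Theta-\Theta')\}$, and $\lambda^{-1/2}\|(I-\Pi')L'\|\le2$ by Lemma 2(b). By Lemma 2(b) and (c),
$$
N^{1/2}u_k=Fa_k,\qquad N^{1/2}\lambda^{-1/2}Lu_k/\mu_k=Zb_k+\Theta Fa_k/\mu_k,
$$
with $\|a_k\|+\|b_k\|\le C$. Lemma 2(e) and (9) give $\|F-F'\|_F\le\Lambda_i$. A second use of (9) gives $\|\Theta F-\Theta'F'\|_F\le\Lambda_i$.

Let $\phi$ clip each entry to $[-t,t]$. Let $x$ be a column of $F$ or $\Theta F$, and let $x'$ be the corresponding column of $F'$ or $\Theta'F'$. Then
$$
(\Theta x)_i=\{\Theta\phi(x')\}_i+[\Theta\{\phi(x)-\phi(x')\}]_i+[\Theta\{x-\phi(x)\}]_i .
$$
The second term is at most $\|\Theta\|\,\|x-x'\|\le\nu\Lambda_i$. The third, as a vector indexed by $i$, has norm at most $C\nu\|r\|$. Lemma 3(a) applies to the first, with $h=C$ for $F'$ and $h=C\nu$ for $\Theta'F'$. Consequently
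$$
\|(\Theta F)_i\|\le\zeta_i^{(1)}+\nu\Lambda_i,\qquad \|(\Theta^2F)_i\|\le\zeta_i^{(2)}+\nu\Lambda_i,\tag{10}
$$
where, for every $\gamma\in(0,1]$,
$$
|\zeta_i^{(1)}|_\rho\le\gamma t+C_\gamma(1+\nu t),\qquad |\zeta_i^{(2)}|_\rho\le\gamma t+C_\gamma\nu t .
$$

#### S3.3. Leaving out the covariates of a node

Let $X''=\mathcal X+J\Xi$ and $W''=(L^2+\alpha X''X''^T-\alpha\bar cJ)/\lambda$. This matrix does not involve $\xi_i$. It has the form (5), with $J\Xi$ and $J\Omega J$ in place of $\Xi$ and $\Omega$. Moreover,
$$
W-W''=(\alpha/\lambda)(e_i\xi_iQ\mathcal X^T+\mathcal XQ\xi_i^Te_i^T)+e_ie_i^T\Omega+J\Omega e_ie_i^T .
$$
Lemma 2(b), (c), (e) and Lemma 3(b) give
$$
\|F-F''\|_F\le C(\alpha N/\lambda)^{1/2}\|\xi_iQ\|+Cf_i\le\Lambda_i .
$$
Now
$$
(\Omega F)_i-(\Omega^\circ Z)_i=\Omega_{ii}F_i+\{\Omega^\circ(F-F'')\}_i+\{\Omega^\circ(F''-Z)\}_i .
$$
Row $i$ of $\Omega$ has norm at most $C\nu$, and Lemma 3(b) applies to the last term with $h=C\nu$. Hence
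$$
\|(\Omega F)_i-(\Omega^\circ Z)_i\|\le\nu\Lambda_i.\tag{11}
$$

#### S3.4. Combining the bounds

By Lemma 2(d), $F_i=G_iS^{(1)}+(\Theta^2F+\Omega F-HH^TF)_iS^{(2)}$. Here $\|G_i\|\le1+N^{1/2}\|H_i\|$ and $\|(HH^TF)_i\|\le C\nu N^{1/2}\|H_i\|$. Using (10), (11) and Lemma 3(b) and (d), we obtain
$$
\|F_i-G_i-(\Omega^\circ Z)_i(\Gamma_0P)^{-1}\|\le C\zeta_i^{(2)}+\nu\Lambda_i .
$$
Combine this with Lemma 3(c) and (d), Lemma 2(c), (10) and (11). The result is
$$
f_i\le\zeta_i^{(3)}+\nu\tilde r_i,\qquad \|\hat F_i-\hat Z_i\|\le\zeta_i^{(4)}+\nu\tilde r_i,\qquad \|\tilde r\|\le C\|r\|,\tag{12}
$$
where, for every $\gamma\in(0,1]$,
$$
|\zeta_i^{(3)}|_\rho\le\gamma t+C_\gamma(1+\nu t),\qquad |\zeta_i^{(4)}|_\rho\le\gamma t+C_\gamma\nu t .
$$

Choose $\gamma$ small, then $t$ large, then $\nu_0$ small, so that $|\zeta_i^{(3)}|_\rho\le te^{-\omega}$. By (12), $r_i\le(\zeta_i^{(3)}-t)_++\nu\tilde r_i$. For small $\nu$ this implies $\|r\|^2\le4\sum_i(\zeta_i^{(3)}-t)_+^2$. Since $(\zeta-t)_+^2\le t^2(\zeta/t)^\rho$ for $\zeta\ge0$,
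$$
E(\|r\|^2;\mathcal E)\le4Nt^2e^{-\omega\rho}.
$$

With $t$ now fixed, choose a new $\gamma$ and decrease $\nu_0$ so that $|\zeta_i^{(4)}|_\rho\le\epsilon e^{-\omega}/2$. By (12), the number of nodes with $\|\hat F_i-\hat Z_i\|>\epsilon$ is at most
$$
\#\{i:\zeta_i^{(4)}>\epsilon/2\}+C\nu^2\|r\|^2/\epsilon^2 .
$$
For small $\nu_0$, its expectation on $\mathcal E$ is at most $2Ne^{-\omega\rho}$. Replacing $\omega$ by $\omega+1$ removes the factor two. ∎

### S4. Proof of Theorem 2

The first step is the usual argument for approximate $k$-means (Lei & Rinaldo, 2015). Rotation and a common rescaling do not affect the clustering. Without Step 2, we may therefore take the points to be $x_i=N^{1/2}U_i\mathcal O$, with targets $c_a^0=(N/n_a)^{1/2}e_a^T$. With Step 2, we take the normalized rows of $U\mathcal O$, with targets $c_a^0=e_a^T$.

In both cases $\|x_i-c^0_{z_i}\|\le C\|\hat F_i-Z_i\|$. On $\mathcal E$, the targets thus have $k$-means cost at most $C\nu^2N$, and so do the computed centres. Averaging the triangle inequality over block $a$ shows that some centre $c_a$ is within $C\nu$ of $c_a^0$. The targets are at least $2^{1/2}$ apart, so this matches centres to blocks one to one.

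There is consequently a constant $c_1>0$ such that every node with $\|\hat F_i-Z_i\|\le2c_1$ is assigned to the centre of its own block. At most $C\nu^2N$ nodes violate this inequality, so the matching is the permutation in Definition 2.

Apply Theorem 1 with $\epsilon=c_1$ and $\omega=1$. Apply Lemma 3(d) with $\rho=c_2\eta^{-2}$, where $c_2$ is small enough that $C\chi\le c_1/e$. Markov's inequality gives
$$
E(|\mathcal M|;\mathcal E)\le N(e^{-1/\eta^2}+e^{-c_2/\eta^2}),
$$
and the theorem follows. ∎

The same argument gives a sharper statement, which is used for Theorems 3 and 4.

**Lemma 4.** (Reduction to margins) *Suppose that Step 2 is omitted or that the blocks have equal sizes. Let $\epsilon,\omega>0$, and let $\nu$ be sufficiently small. On $\mathcal E$, the following holds outside a set of nodes whose expected size is at most $2Ne^{-\omega/\eta^2}$. We have $\|\hat Z_i\|\le C_\omega$. A node $i$ of block $a$ is mis-clustered if $\min_{b\ne a}\mathrm{mar}_{ab}(\hat Z_i)\le-\epsilon$, and is correctly clustered if this minimum exceeds $\epsilon$.*

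*Proof.* Without Step 2,
$$
(\|x_i-c_b\|^2-\|x_i-c_a\|^2)/2=\mathrm{mar}_{ab}(\hat F_i)+O\{\nu(1+\|\hat F_i\|)\}.
$$
With Step 2 and equal blocks, the same holds after the left side is multiplied by $K\|\hat F_i\|$. Use Theorem 1, with a sufficiently small tolerance, to replace $\hat F_i$ by $\hat Z_i$. Use Lemma 3(d) with $\rho=\eta^{-2}$ and Markov's inequality to bound $\|\hat Z_i\|$. ∎

### S5. Proof of Theorem 3

Here $\nu=\eta\to0$ and $\lambda\ge1/(d\eta^2)\ge c$. Fix a node $i$ in block $a$ and a block $b\ne a$. Put $w=\Gamma^{-1}u_{ab}$, so that $\|w\|\le CN/\lambda$. Write $g(y)=\mathrm{mar}_{ab}\{\bar Z^a(y)\}$. By (3),
$$
\mathrm{mar}_{ab}(\hat Z_i)=g(A_iZ)+\langle\xi_i,\varsigma\rangle,\qquad \varsigma=\alpha\Big(w^TM+\sum_{j\ne i}w_{z_j}\xi_j/n_{z_j}\Big),
$$
and $A_iZ$, $\xi_i$ and $\varsigma$ are independent.

The vector $\varsigma$ is spherical Gaussian, with $E\|\varsigma\|^2=v_{ab}\{1+O(1/N)\}$. Its coordinates have standard deviation at most $C\alpha N^{1/2}/\lambda\le C\eta^2N^{-1/2}$. By Gaussian concentration, except with probability $e^{-N}$,
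$$
\|\varsigma\|=(E\|\varsigma\|^2)^{1/2}+O(\eta^2)=\{1+o(1)\}v_{ab}^{1/2}.
$$

The entries of $B_\tau w$ are bounded, so $g$ is Lipschitz with constant $C/d$. At $y=E(A_iZ)$ we have $\bar Z^a(y)=e_a^T$ and $g(y)=O(1)$. Hence $\mathcal J_{ab}=O(d)$. For a large constant $C_1$, vectors outside $[0,C_1d]^K$ do not affect the minimum defining $\mathcal J_{ab}$. By Chernoff's inequality, they have total probability at most $e^{-\mathcal J_{ab}-d}$.

The cube contains $O(d^K)$ lattice points, and $g=O(1)$ on it. Since $d^2/N\to0$, Stirling's formula gives, at each lattice point,
$$
\mathrm{pr}(A_iZ=y^T)=\exp\Big\{-\sum_k\psi(y_k,n_kB_{ak})+O(\log d)\Big\}.
$$
Rounding $y$ to the lattice changes the objective in $\mathcal J_{ab}$ by $O(\log d)$. A standard normal variable exceeds $x$ with probability $\exp\{-x_+^2/2+O(1+x_+)\}$. Summing over $y$ therefore gives, for fixed $\epsilon\in(0,1)$,
$$
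\mathrm{pr}\{\mathrm{mar}_{ab}(\hat Z_i)\le\pm\epsilon\}=\exp\{-\mathcal J_{ab}+O(\epsilon d)+o(d)\}.
$$

Since $d=O(\log N)$, we may enlarge $\beta$ so that $\mathrm{pr}(\mathcal E^c)\le e^{-\mathcal J-d}$. Apply Lemma 4 with $\omega/\eta^2\ge\mathcal J+d$, sum over the nodes, and let $\epsilon\to0$. ∎

### S6. Proof of Theorem 4

#### S6.1. Reduction to one node

In case (a) put $\Delta^2=2R(m_1-m_2)^2/K$. Then $MM^T=\Delta^2I/2+m_0\mathbf 1\mathbf 1^T$ with $m_0\ge0$. Put $\Sigma=\Delta^2+2R/n$. In both cases $\varkappa=0$, $d\asymp\bar d$, $\kappa\asymp(Nd)^{-1}$ and
$$
\vartheta\Delta^2\asymp\vartheta^2\Sigma\asymp\Delta^4/\Sigma\asymp\mathcal I_X .
$$
For use in Corollary 1, we prove the theorem for every $\alpha=\kappa\vartheta'$ with
$$
0\le\vartheta'=O(1),\qquad(\vartheta'-\vartheta)^2\Sigma=o(\mathcal I).\tag{13}
$$
This condition implies $\vartheta'\Delta^2=\vartheta\Delta^2+o(\mathcal I)$ and $\vartheta'^2\Sigma=O(\mathcal I)$.

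Since $B_\tau=B/(\bar d+\tau)$, the matrix $n\Gamma$ is within $o(\lambda_0)$ in norm of $\lambda_0I+m'\mathbf 1\mathbf 1^T$ for some $m'$, where
$$
\lambda_0=\frac{n^2(p-q)^2}{(\bar d+\tau)^2}+\frac{\alpha n\Delta^2}2\asymp\frac{\mathcal I_G+\vartheta'\Delta^2}d\asymp\frac{\mathcal I}d .
$$
If $m_0\ge0$, then $m'\ge0$. Otherwise $\lambda_0=O(1)$, while $\mathbf 1^Tn\Gamma\mathbf 1/K\ge\bar d^2/(\bar d+\tau)^2\ge c$. In either case,
$$
\lambda\asymp\frac{\mathcal I}d,\qquad \nu^2=\eta^2\le C\Big(\frac{1+\vartheta'}{\mathcal I}+\frac{\vartheta'^2R}{N\mathcal I^2}\Big)\le\frac C{\mathcal I}.\tag{14}
$$
These orders are unchanged if $\alpha$ is multiplied by a factor bounded away from zero and infinity.

Fix a node $i$ in block $a$ and a block $b\ne a$. Let $y=A_iZ$, $\theta=\log(p/q)$ and $w=\{(d_*+\tau)/(d_i+\tau)\}^{1/2}$. Put
$$
x=\langle X_i,M_a-M_b\rangle+\langle\xi_i,\varsigma\rangle,\qquad \varsigma=n^{-1}\sum_{j\ne i}(Z_{ja}-Z_{jb})\xi_j .
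$$
By (1) and (3),
$$
\hat Z_i\Gamma(e_a-e_b)=\kappa\{w\theta(y_a-y_b)+\vartheta'x\}.
$$
If $\|\hat Z_i\|\le C_\omega$ and $\mathrm{mar}_{ab}(\hat Z_i)=K(\hat Z_{ia}-\hat Z_{ib})\le\epsilon$, then the left side is at most $\epsilon\lambda_0/n$ for large $N$. Also, $\lambda_0/(n\kappa)\asymp\mathcal I$. By Lemma 4 with $\omega/\eta^2\ge2\mathcal I$, it suffices to prove that, for every fixed $\epsilon>0$,
$$
\mathrm{pr}\{w\theta(y_a-y_b)+\vartheta'x\le\epsilon\mathcal I\}\le\exp[-\{1-C\epsilon-o(1)\}\mathcal I].\tag{15}
$$

#### S6.2. The graph term

Let $Y_1$ and $Y_2$ be independent Poisson variables with means $np$ and $n(1-p)$. The binomial probability of $k$ successes in $n$ trials is
$$
\mathrm{pr}(Y_1=k)\,\mathrm{pr}(Y_2=n-k)/\mathrm{pr}(Y_1+Y_2=n).
$$
By Stirling's formula this is at most $C\,\mathrm{pr}(Y_1=k)$ when $p\le1/2$. At the cost of a constant factor in (15), we may therefore take the coordinates of $y$ to be independent Poisson variables with the same means, and $d_i$ to be their sum.

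Given $d_i=k$, the weight $w$ is constant and $y$ is multinomial. Thus
$$
E\{e^{-w\theta(y_a-y_b)/2};d_i=k\}=\frac{e^{-\bar d}}{k!}\big[2n(pq)^{1/2}\cosh\{(1-w)\theta/2\}+(K-2)nq\big]^k .
$$
Since $\tau\ge3\bar d/4$ and $d_*\le\bar d$, we have $|1-w|\le1$. The inequality $\cosh(ux)-1\le u^2(\cosh x-1)$ for $|u|\le1$ shows that the bracket is at most $d_*+(1-w)^2\mathcal I_G$.

For $k\ge1$, use $|1-w|\le|1-w^2|$ and $\mathcal I_G\le\bar d\le4\tau/3$ to obtain
$$
(1-w)^2\mathcal I_G\le\frac{(k-d_*)^2}{(k+\tau)^2}\,\mathcal I_G\le\frac{(k-d_*)^2}{4k\tau}\,\mathcal I_G\le\frac{(k-d_*)^2}{3k}.
$$
Put $h=1-d_*/k\le1$. The bracket is then at most
$$
k(1-h+h^2/3)\le k(1-h+h^2/2-h^3/6)\le ke^{-h}.
$$
Since $\bar d-d_*=\mathcal I_G$, it follows that
$$
E\{e^{-w\theta(y_a-y_b)/2};d_i=k\}\le e^{-\mathcal I_G}k^ke^{-k}/k!\le e^{-\mathcal I_G}k^{-1/2}.
$$
For $k=0$ the left side is $e^{-\bar d}\le e^{-\mathcal I_G}$.

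Because $\psi(k,\bar d)\ge(k^{1/2}-\bar d^{1/2})^2$, Chernoff's inequality gives $|d_i^{1/2}-\bar d^{1/2}|\le\mathcal I^{1/2}$ except with probability $2e^{-\mathcal I}$. Summing over this range of $k$,
$$
E\{e^{-w\theta(y_a-y_b)/2};|d_i^{1/2}-\bar d^{1/2}|\le\mathcal I^{1/2}\}\le C\mathcal I^{1/2}e^{-\mathcal I_G}.\tag{16}
$$

#### S6.3. The covariate term

In case (b), the coordinates of $\varsigma$ are independent centred normal variables with variance $v=(2n-1)/n^2$. For bounded $u$ and large $n$,
$$
\log Ee^{-ux}=-u\langle M_a,M_a-M_b\rangle+\frac{u^2\|M_a-M_b\|^2}{2(1-u^2v)}-\frac R2\log(1-u^2v).
$$
At $u=\vartheta'/2$ this equals
$$
-\vartheta'\Delta^2/4+\vartheta'^2\Sigma/8+o(\mathcal I)=-\mathcal I_X+(\vartheta'-\vartheta)^2\Sigma/8+o(\mathcal I)=-\mathcal I_X+o(\mathcal I).
$$
Since $x$ is independent of the graph, Markov's inequality and (16) give (15).

In case (a), the coordinates of $\xi_i$ and $\varsigma$ are independent and sub-Gaussian, with squared parameters at most $1/4$ and $1/(2n)$. For fixed $u$, therefore,
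$$
E\exp(-u\langle\xi_i,\varsigma\rangle)\le\{1-u^2/(8n)\}^{-R/2}=e^{o(\mathcal I)}.
$$
Taking $u=2/\epsilon$ shows that $\langle\xi_i,\varsigma\rangle\ge-\epsilon\mathcal I$ except with probability $e^{-2\mathcal I+o(\mathcal I)}$.

The variable $\vartheta\langle X_i,M_a-M_b\rangle$ is the log likelihood ratio of block $a$ against block $b$. Hence $\log E\exp(-u\langle X_i,M_a-M_b\rangle/2)$ equals $-\mathcal I_X$ at $u=\vartheta$. Its derivative in $u$ is $O(R)$, and $R|\vartheta'-\vartheta|=o(\mathcal I)$ by (13). Markov's inequality and (16) again give (15). ∎

### S7. Proof of Corollary 1

All statements in this proof hold with probability tending to one. The average degree is $\{1+o_p(1)\}\bar d$. Thus $\tau$ is one of at most three nonrandom values in $[3\bar d/4,3\bar d]$, and the event $\mathcal E$ holds for each of them.

In case (b), put $u=1+(R/N)^{1/2}$ and $\Pi_0=I-\mathbf 1\mathbf 1^T/N$. The largest eigenvalue of $\Pi_0\mathcal X\mathcal X^T\Pi_0+R\Pi_0$ is $R+\{1+o(1)\}n\Delta^2/2$. By Lemma 1, this matrix is within $CN(\Delta+u)$ of $X_cX_c^T$. Hence
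$$
|\hat\Delta^2-\Delta^2|\le o(\Delta^2)+C(\Delta+u).
$$
We have $|\hat\vartheta-\vartheta|\le\min(1,|\hat\Delta^2-\Delta^2|/\Sigma)$ and $u^2\le2+\Sigma$. Treating $\Sigma\le1$ and $\Sigma>1$ separately gives $(\hat\vartheta-\vartheta)^2\Sigma\le o(\mathcal I_X)+C$, so $\hat\vartheta$ satisfies (13). Also, $\Delta^4=8\mathcal I_X\Sigma$ implies $\Delta^2\le C\mathcal Iu$, so $\hat\Delta^2$ lies in a nonrandom set of $O(\mathcal I)$ values.

In both cases, then, $(\tau,\alpha_0)$ lies in a nonrandom set of $O(\mathcal I)$ pairs, each satisfying (14). Summing the bound of Theorem 2 over this set shows that Step 3 mis-clusters $o_p(N)$ nodes. By Lemma 2(a) and (14), $k_0\asymp\mathcal I$.

Since $\sum_id_i^2=O_p(Nd^2)$, the Cauchy–Schwarz inequality shows that these nodes meet $o_p(Nd)$ edges. The estimates of $p$ and $q$ therefore have relative error $o_p(1)$. So does the estimate of $\kappa$, because $\bar d$, $d_*$ and $(p-q)/\log(p/q)$ are increasing and homogeneous in $(p,q)$.

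In case (a), boundedness implies that the cluster means differ from the sample means over the true blocks by $o_p(1)$, uniformly over covariates. The latter have mean absolute error $O(n^{-1/2})$. Step 4 thus estimates $\max(m_1,m_2)$ and $\min(m_1,m_2)$ consistently. This suffices, since $\vartheta$ is symmetric in $m_1$ and $m_2$.

The estimate of $\alpha_*$ is of order $\alpha_0$, so rounding changes it by a factor $1+O(1/\mathcal I)$. The final pair $(\tau,\alpha)$ therefore lies in a nonrandom set of $O(\mathcal I^3)$ pairs that satisfy (13) uniformly. The bound of §S6 holds along every sequence of such pairs, and hence uniformly over the set. Sum it over the set and apply Markov's inequality. ∎

### S8. Proof of Theorem 5

The proof reduces the problem to perfect clustering of a small random subset. It then uses the swapping argument familiar from exact recovery (Abbe et al., 2016). The Gaussian prior on the means follows Ndaoud (2022) and Chen & Yang (2021).

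#### S8.1. Reduction to a subset

It suffices to treat small $\epsilon$, so we may assume that $t=\lceil e^{(1+\epsilon/2)\mathcal I}\rceil\le N^{1-c}$. Given $z$, draw uniform subsets $\mathcal T_1$ and $\mathcal T_2$ of size $t$ from blocks 1 and 2, independently of the data. Reveal $\mathcal T=\mathcal T_1\cup\mathcal T_2$ and all labels outside it.

Suppose that an estimator has $|\mathcal M|<Ne^{-(1+\epsilon)\mathcal I}$. Then the revealed labels determine the permutation in Definition 2. Moreover, $\mathcal T$ meets $\mathcal M$ with conditional probability at most $t|\mathcal M|/n=o(1)$. It is therefore enough to show that every rule recovers all labels in $\mathcal T$ with probability $o(1)$.

Given the revealed information, the prior is uniform over the equal splits of $\mathcal T$. The posterior is proportional to the likelihood $\mathrm{lik}(z)$, with $M$ integrated out when it is random. For $i\in\mathcal T_1$ and $j\in\mathcal T_2$, let $z^{ij}$ exchange their labels. Then
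$$
\log\frac{\mathrm{lik}(z)}{\mathrm{lik}(z^{ij})}=(\ell_i^G+\ell_i^X)-(\ell_j^G+\ell_j^X)+\varepsilon_{ij}^G+\varepsilon_{ij}^X,\tag{17}
$$
with terms defined below.

#### S8.2. The graph terms

Put $\theta_0=\log[p(1-q)/\{q(1-p)\}]$. Then $\ell_i^G=\theta_0(Y_1-Y_2)$, where $Y_k$ counts the edges from $i$ to the $n-t$ revealed nodes of block $k$. The term $\varepsilon_{ij}^G$ is $\theta_0$ times the corresponding signed count of edges from $i$ and $j$ to $\mathcal T\setminus\{i,j\}$. Its mean is $2(t-1)\theta_0(p-q)$ and its variance is $O(t\theta_0^2p)$. Both are $O(t\mathcal I/n)=o(1)$.

For $i\in\mathcal T_1$,
$$
\varphi=Ee^{-\ell_i^G/2}=\big[(pq)^{1/2}+\{(1-p)(1-q)\}^{1/2}\big]^{2(n-t)}=e^{-\{1+o(1)\}\mathcal I_G}.
$$
Under the law with density $e^{-\ell_i^G/2}/\varphi$, the counts $Y_1$ and $Y_2$ are independent and have the same binomial distribution. Thus $\ell_i^G$ is symmetric under that law, with variance $v_0\le C\mathcal I_G$. By Chebyshev's inequality it lies in $[-2v_0^{1/2},0]$ with probability at least $3/8$. Changing the measure back gives
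$$
\mathrm{pr}(\ell_i^G\le0)\ge(3/8)\varphi\exp(-v_0^{1/2})\ge e^{-\mathcal I_G-o(\mathcal I)}.\tag{18}
$$

#### S8.3. The covariate terms

If $M$ is fixed, then $\ell_i^X$ is the log likelihood ratio of $X_i$ for block 1 against block 2, and $\varepsilon_{ij}^X=0$. In case (a), the argument for (18), with $(R/K,m_1,m_2)$ in place of $(n-t,p,q)$, gives $\mathrm{pr}(\ell_i^X\le0)\ge e^{-\mathcal I_X-o(\mathcal I)}$. In case (b) with $R\le N$, this probability is the standard normal tail at $\|M_1-M_2\|/2$. The same bound follows, because $\Delta^2/8-\mathcal I_X\le R/(4n)\le K/4$.

Now consider case (b) with $R>N$. Put $v=\Delta^2/(2R)$, which tends to zero because $\Delta^2\le C\mathcal I\{1+(R/N)^{1/2}\}$. Within a block, each column of $X$ has covariance $I+v\mathbf 1\mathbf 1^T$, whose inverse is $I-(\vartheta/n)\mathbf 1\mathbf 1^T$. The covariate likelihood is therefore proportional to
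$$
\exp\Big(\frac{\vartheta}{2n}\sum_k\Big\|\sum_{l:z_l=k}X_l\Big\|^2\Big).
$$
Thus (17) holds with $\ell_i^X=\langle X_i,b\rangle$, where
$$
b=\frac\vartheta n\sum_{l\notin\mathcal T}(Z_{l1}-Z_{l2})X_l,\qquad \varepsilon_{ij}^X=\frac\vartheta n\Big\langle X_i-X_j,\sum_{l\in\mathcal T\setminus\{i,j\}}(Z_{l1}-Z_{l2})X_l\Big\rangle .
$$

The coordinates of $b$ are independent centred normal variables with variance $2(\vartheta/n)^2(n-t)\{1+(n-t)v\}$. Hence $\|b\|^2=\{8+o_p(1)\}\mathcal I_X$. The variable $\langle M_1,b\rangle$ has mean $4\mathcal I_X(n-t)/n$ and variance at most $16v\mathcal I_X$. Consequently
$$
\langle M_1,b\rangle/\|b\|=\{1+o_p(1)\}(2\mathcal I_X)^{1/2}+o_p(1),
$$
and $\mathrm{pr}(\ell_i^X\le0\mid M,b)=e^{-\mathcal I_X-o_p(\mathcal I)}$ for $i\in\mathcal T_1$.

The term $\varepsilon_{ij}^X$ is a sum of $R$ independent products of centred normal variables. Its mean lies in $[0,8t\mathcal I_X/n]$, and its variance is at most
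$$
8(\vartheta/n)^2R(1+v)t(1+vt)\le32(1+v)t\mathcal I_X/n .
$$
Its second moment is thus at most $N^{-c}$. A polynomial $Y$ of degree two in jointly normal variables satisfies $E|Y|^\rho\le(\rho-1)^\rho\{E(Y^2)\}^{\rho/2}$ for $\rho\ge2$ (Janson, 1997, Theorem 5.10). A union bound with a large fixed $\rho$ gives $\max_{i,j}|\varepsilon_{ij}^X|\le1$ with probability tending to one.

#### S8.4. Conclusion

Call $i\in\mathcal T_1$ ambiguous if $\ell_i^G\le0$ and $\ell_i^X\le0$. Call $j\in\mathcal T_2$ ambiguous if $\ell_j^G\ge0$ and $\ell_j^X\ge0$. Given $z$, $\mathcal T$, $M$ and the covariates outside $\mathcal T$, these events are independent. By §S8.2, §S8.3 and symmetry, each has probability at least $e^{-\mathcal I-o_p(\mathcal I)}$. By the choice of $t$, the numbers of ambiguous nodes in $\mathcal T_1$ and in $\mathcal T_2$ both tend to infinity in probability.

Fix an integer $k$, and pair the first $k$ ambiguous nodes of $\mathcal T_1$ with the first $k$ of $\mathcal T_2$. This choice does not involve the edges within $\mathcal T$, so the $k$ terms $\varepsilon_{ij}^G$ are $o_p(1)$. With probability tending to one, (17) is then at most two for all $k$ pairs, and the true assignment has posterior probability at most $e^2/k$.

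For any rule, the probability that its output is correct and has posterior probability at most $e^2/k$ is itself at most $e^2/k$. Every rule therefore succeeds with probability at most $e^2/k+o(1)$. Letting $k\to\infty$ completes the proof. ∎
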